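# Online Kernel PCA with Few Kernel Evaluations per Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard online kernel PCA algorithm compares each new instance with all earlier ones. We show that almost all of these kernel evaluations are unnecessary for choosing the subspace. For any kernel whose feature vectors have norm at most one, and any sequence of $T$ instances fixed in advance, an entropic matrix update chooses subspaces of dimension at most $r$ with expected regret $\tilde O(\sqrt{rT})$, using an expected average of $\tilde O(r)$ evaluations per trial. More generally, consider algorithms that see the data only through an average of $m$ kernel evaluations per trial and predict within the span of the past instances. Their minimax regret, in the worst case over kernels, is $\min\{T,\sqrt{rT}+r\sqrt{T/m}\}$ up to factors polylogarithmic in $T$. If the compression vector of every instance must also be output, the last term becomes $rT/m$. These bounds count kernel evaluations, and the remaining arithmetic is polynomial.

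## 1. Introduction

An online kernel algorithm pays two prices: its regret, and the kernel evaluations through which it sees the data. For Principal Component Analysis (PCA) the first price is well understood. Entropic matrix updates (Tsuda et al., 2005; Warmuth & Kuzmin, 2008) compete with the best $r$-dimensional subspace on every sequence, and Kuzmin and Warmuth (2007) showed how to run them with kernels. The optimal regret over $T$ trials is $\Theta(\sqrt{rT})$, however large the feature space is (Nie et al., 2013). The second price is high, since the kernelized algorithm reads the entire $T\times T$ kernel matrix.

In this paper we determine how much of that matrix is needed. We assume that the feature vectors have norm at most one and are fixed in advance. The algorithm sees only kernel values and predicts within the span of the past instances. With an expected average of $m$ evaluations per trial, the minimax regret over all kernels is the smaller of $T$ and the following quantity, up to factors polylogarithmic in $T$.

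| Output in each trial | Regret | Evaluations per trial for regret $\tilde O(\sqrt{rT})$ |
|---|---|---|
| subspace | $\sqrt{rT}+r\sqrt{T/m}$ | $\tilde\Theta(r)$ |
| subspace and compression vector | $\sqrt{rT}+rT/m$ | $\tilde\Theta(\sqrt{rT})$ |

The first row is the main result. For fixed $r$, a nearly linear number of kernel entries gives nearly optimal regret on worst-case sequences, with no eigengap or eigenvalue decay. The second row shows that learning the subspace takes far fewer evaluations than projecting every instance onto it.

Much work on cheaper kernel PCA replaces each instance by a single finite-dimensional approximation. This is either a projection onto sampled landmarks (Williams & Seeger, 2001; Musco & Musco, 2017; Sterge et al., 2020) or a vector of random features (Ghashami et al., 2016; Ullah et al., 2018). The guarantees concern i.i.d. data or matrix approximation, and for general kernels the cost per instance grows polynomially with the desired accuracy. For comparison, Swartworth and Woodruff (2024) estimate the normalized spectrum of a bounded kernel matrix to accuracy $\epsilon$ from about $\epsilon^{-3}$ entries. Fast worst-case algorithms for online PCA (Kotłowski & Warmuth, 2015; arXiv:2612.21107) work with explicit feature vectors. Our way of counting evaluations follows Cesa-Bianchi et al. (2015), who studied supervised batch learning.

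We use approximations of many sizes at once and consult the large ones rarely, as in multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). The difficulty is that the resulting estimates have second moments of order $\sqrt{T/r}$, far too large for the usual regret analysis. One part of this noise is cancelled by a second-order correction of a known kind (Hazan & Kale, 2010; Steinhardt & Liang, 2014). The other part couples directions with large eigenvalues to directions with small ones. We prove that the entropic update is insensitive to such noise, and we pay for what remains by adding a logarithmic term to its exponent.

## 2. Estimating a Dyad from Few Kernel Evaluations

We write $x_t$ for the feature vector of the $t$-th instance and assume $\|x_t\|\le1$. The sequence $x_1,\dots,x_T$ is fixed in advance, $T\ge4$ is known, and $1\le r\le T$.

In trial $t$ the algorithm gives the coefficients of at most $r$ linear combinations of $x_1,\dots,x_{t-1}$. Let $P_t$ be the projection onto their span. Then $x_t$ arrives and the loss is $\|x_t-P_tx_t\|^2$. The expected regret is

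$$
\max_U\sum_{t=1}^T x_t^\top Ux_t-\mathbb E\sum_{t=1}^Tx_t^\top P_tx_t,
$$

where $U$ ranges over projections of rank at most $r$. The only access to the data is a *kernel evaluation*, which returns $\langle x_s,x_{s'}\rangle$ for two instances that have arrived. An algorithm has *budget* $m>0$ if on every sequence its expected total number of evaluations is at most $mT$.

Only inner products matter, so for the upper bound we regard the $x_t$ as vectors in $\mathbb R^N$ with $N=2T$. Let $C_t=\sum_{s\le t}x_sx_s^\top$. Fix an integer $J$ with $4\le2^J\le T$ and put

$$
h=2^{-J},\qquad q_j=2^jh^2,\qquad \Lambda=9\ln T .
$$

Each instance receives an independent uniform mark $\xi_t\in[0,1]$. For $1\le j<J$, it becomes a *landmark of level* $j$ if $\xi_t\le q_j$. The landmark sets are thus nested. Let $y_{t,j}$ be the projection of $x_t$ onto the span of the level $j$ landmarks among $x_1,\dots,x_{t-1}$, and let $y_{t,J}=x_t$. Define

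$$
e_{t,j}=x_t-y_{t,j},\qquad d_{t,j}=y_{t,j}-y_{t,j-1}\ \ (j\ge2),\qquad D_t=\sum_{j=2}^J2^jd_{t,j}d_{t,j}^\top .
$$

Algorithm 1 estimates the dyad $x_tx_t^\top$ by one random term of a telescoping sum. To *store* an instance means to evaluate the kernel between it and every stored instance, itself included. Hence we always have orthonormal coordinates for the span of the stored instances, and $Y_t$ can be written in these coordinates.

**Algorithm 1** Dyad Estimation in trial $t$

> Draw a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$. With the remaining probability $h$, draw no level and set $Y_t=0$.
>
> If $j<J$, evaluate the kernel between $x_t$ and the level $j$ landmarks. If $j=J$, store $x_t$.
>
> If $j=1$, set $Y_t=2y_{t,1}y_{t,1}^\top$. If $j\ge2$, set
> $$Y_t=2^j\big(y_{t,j}y_{t,j}^\top-y_{t,j-1}y_{t,j-1}^\top-h2^jd_{t,j}d_{t,j}^\top\big).$$
>
> Draw $\xi_t$. If $\xi_t\le q_{J-1}$, store $x_t$ (unless already stored) and record its landmark levels.

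Each level $j<J$ costs at most $2^{-j}q_jT=h^2T$ evaluations per trial in expectation. Instances are stored independently with probability at most $3h/2$, so storing costs at most $\frac98h^2T^2+\frac32hT\le3h^2T^2$ in total. Therefore Algorithm 1 has budget

$$
(J+2)h^2T. \tag{1}
$$

Given all the marks, the vectors defined above are fixed and the $Y_t$ are independent. In the next lemma we condition on the marks and drop the index $t$.

**Lemma 1.** *For $j\ge2$ let $z_j=y_{j-1}+\frac12(1-h2^j)d_j$. Then $\|z_j\|,\|d_j\|\le1$, and at level $j$ the estimate is $Y=2^j(z_jd_j^\top+d_jz_j^\top)$. Moreover $\|Y\|\le2/h$ always, and*

$$
\sum_{j=2}^J2^j(x-z_j)(x-z_j)^\top\preceq12D, \tag{2}
$$

$$
\mathbb EY=xx^\top-hD,\qquad \mathbb EY^2\preceq\frac8h\,xx^\top+52D. \tag{3}
$$

*Proof.* The landmark sets are nested, so $x=y_1+d_2+\dots+d_J$ is an orthogonal decomposition. This gives the norm bounds. The formulas for $Y$ and $\mathbb EY$ follow by expanding and telescoping.

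We have $x-z_j=\frac12(1+h2^j)d_j+\sum_{l>j}d_l$. Fix a vector $u$ and let $\delta_l=|\langle u,d_l\rangle|$, with $\delta_l=0$ for $l>J$. Then $|\langle u,x-z_j\rangle|\le\sum_{i\ge0}\delta_{j+i}$, and Minkowski's inequality gives

$$
\Big(\sum_{j\ge2}2^j\langle u,x-z_j\rangle^2\Big)^{1/2}\le\sum_{i\ge0}2^{-i/2}\Big(\sum_{l\ge2}2^l\delta_l^2\Big)^{1/2}.
$$

Since $(1-2^{-1/2})^{-2}<12$, this proves (2).

For the second moment, $(A+A^\top)^2\preceq2AA^\top+2A^\top A$ implies

$$
\mathbb EY^2\preceq2y_1y_1^\top+2\sum_{j\ge2}2^jz_jz_j^\top+2D .
$$

Apply $zz^\top\preceq2xx^\top+2(x-z)(x-z)^\top$ to $y_1$ and to each $z_j$. By Cauchy–Schwarz, $(x-y_1)(x-y_1)^\top\preceq D/2$. Together with (2) and $\sum_{j=2}^J2^j=2/h-4$, this gives (3). □

We use the following matrix tail bound (Tropp, 2011). Let $Z_t$ be an adapted sequence of bounded symmetric $N\times N$ matrices with $\mathbb E[\exp Z_t\mid\text{past}]\preceq I+V_t$, where $V_t$ is determined by the past. Then

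$$
\Pr\Big(\exists t:\ \lambda_{\max}\Big(\sum_{s\le t}(Z_s-V_s)\Big)\ge\ell\Big)\le Ne^{-\ell}. \tag{4}
$$

Indeed, $\log\mathbb E[\exp Z_t\mid\text{past}]\preceq V_t$, so Lieb's concavity theorem makes $\operatorname{tr}\exp\sum_{s\le t}(Z_s-V_s)$ a supermartingale. We always take $\ell=\ln(2T^3)$. Then the right side of (4) is $T^{-2}$, and $2\ell+2\le\Lambda$.

**Lemma 2.** *With probability at least $1-(J-1)/T^2$ over the marks,*

$$
d_{t,j}^\top C_{t-1}d_{t,j}\le\frac{\Lambda}{q_{j-1}}\ \text{ for all } t \text{ and } j\ge2,\qquad\text{and}\qquad\sum_{t=1}^TD_t\preceq\frac{6J\Lambda}{h^2}I. \tag{5}
$$

*Given any marks satisfying (5), with probability at least $1-2/T^2$ we have for all $t$*

$$
-\frac{56J\Lambda}{h}I\preceq\sum_{s\le t}Y_s\preceq2C_t+\frac{56J\Lambda}{h}I. \tag{6}
$$

*Proof.* Fix $j<J$ and let $B_t$ indicate that $\xi_t\le q_j$. The residuals $e_{t,j}$ with $B_t=1$ are mutually orthogonal, so $\sum_tB_te_{t,j}e_{t,j}^\top\preceq I$. The vector $e_{t,j}$ depends only on earlier marks, and $1-e^{-s}\ge s/2$ on $[0,1]$. Hence (4) applies with

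$$
Z_t=-B_te_{t,j}e_{t,j}^\top,\qquad V_t=-\tfrac12q_je_{t,j}e_{t,j}^\top .
$$

Except with probability $T^{-2}$, it gives

$$
\sum_{t=1}^Te_{t,j}e_{t,j}^\top\preceq\frac{\Lambda}{q_j}I .
$$

For $j=J$ this is trivial. Suppose it holds for all $j$.

The vector $d_{t,j}$ is orthogonal to all earlier landmarks of level $j-1$. Thus $\langle d_{t,j},x_s\rangle=\langle d_{t,j},e_{s,j-1}\rangle$ for $s<t$, which proves the first part of (5). The second part follows from $d_{t,j}d_{t,j}^\top\preceq2e_{t,j-1}e_{t,j-1}^\top+2e_{t,j}e_{t,j}^\top$.

Now fix the marks. Since $\exp A\preceq I+A+A^2$ for $\|A\|\le1$, (3) gives

$$
\mathbb E\exp(-\tfrac h8Y_t)\preceq I+h^2D_t,\qquad \mathbb E\exp(\tfrac h8Y_t)\preceq I+\tfrac h4x_tx_t^\top+h^2D_t .
$$

Apply (4) to both sequences and use $h^2\sum_tD_t+\ell I\preceq7J\Lambda I$ to obtain (6). □

## 3. The Online Algorithm

Set

$$
\eta=2^{-12}h,\qquad \kappa=\frac{J\ln T}{\eta},\qquad \psi(\lambda)=\lambda-\kappa\ln\lambda .
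$$

The algorithm sums the estimates into a matrix $H_t$ and applies a capped softmax to the eigenvalues of $\psi(H_t)$. As in Kuzmin and Warmuth (2007), capping is applied once to the cumulative matrix, so the parameter is a spectral function of that matrix. We use the gain form of the entropic update (Nie et al., 2013), whose parameter is a mixture of the projections themselves.

**Algorithm 2** Multilevel Online Kernel PCA

> Input: $r$, $T$, $J$. Set $H_0=8\kappa I$.
>
> For $t=1$ to $T$:
>
> 1. If $H_{t-1}$ has an eigenvalue below $2\kappa$, predict $P_t=0$ and go to step 4.
> 2. Let $W_t=f(H_{t-1})$, where $f(\lambda)=\min\{1,e^{\eta(\psi(\lambda)-\mu)}\}$ and $\mu$ is chosen so that $\operatorname{tr}W_t=r$.
> 3. Let $F$ be the span of the stored instances. Predict with a random projection $P_t$ of rank at most $r$ whose mean is the restriction of $W_t$ to $F$.
> 4. Receive $x_t$, obtain $Y_t$ from Algorithm 1, and set $H_t=H_{t-1}+Y_t$.

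The matrix $H_{t-1}$ equals $8\kappa I$ on $F^\perp$. So step 2 needs only an eigendecomposition on $F$ and the multiplicity $N-\dim F$. For step 3, lay the eigenvalues of $W_t$ on $F$ end to end as half-open intervals in $[0,r)$. Draw $\zeta$ uniformly from $[0,1)$ and keep the eigenvectors whose intervals meet $\zeta+\mathbb Z$.

These steps use no further kernel evaluations. Their arithmetic is dominated by an eigendecomposition whose size is at most the number of stored instances, which is at most $3hT/2$ in expectation.

Since $\dim F^\perp\ge T$, the eigenvalue of $W_t$ on $F^\perp$ is at most $r/T$. Hence, averaging over $\zeta$,

$$
\mathbb E_\zeta\,x_t^\top P_tx_t\ge x_t^\top W_tx_t-r/T. \tag{7}
$$

## 4. Relative Loss Bounds

**Theorem 1.** *Let $1\le r\le T$, $4\le2^J\le T$ and $h=2^{-J}$. Algorithm 2 has budget $(J+2)h^2T$. On every fixed sequence with $\|x_t\|\le1$, its expected regret is*

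$$
O\Big(hT+\frac{r\ln^3T}{h}\Big),
$$

*with an absolute constant.*

The proof uses a potential. Let $\chi(s)=e^{\eta s}/\eta$ for $s\le0$ and $\chi(s)=s+1/\eta$ for $s\ge0$. For $H\succeq2\kappa I$ define

$$
\Phi(H)=\min_\mu\big(r\mu+\operatorname{tr}\chi(\psi(H)-\mu I)\big).
$$

The value of $\mu$ in step 2 attains this minimum. For fixed $\mu$, the derivative of $\lambda\mapsto\chi(\psi(\lambda)-\mu)$ is

$$
g(\lambda)=f(\lambda)(1-\kappa/\lambda).
$$

Thus the algorithm predicts with slightly more than the gradient of its potential. This surplus will pay for part of the noise.

On $[2\kappa,\infty)$ the function $g$ is increasing with values in $(0,1)$. Also $\ln g$ is $2\eta$-Lipschitz, because $\ln f$ is $\eta$-Lipschitz and the derivative of $\ln(1-\kappa/\lambda)$ is at most $1/(2\kappa)\le\eta$. Write $g[s,t]=(g(t)-g(s))/(t-s)$, with $g[s,s]=0$. For $2\kappa\le s<t$ we have

$$
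\frac{\kappa\,g(s)}{st}\le g[s,t]\le2\eta\,g(t). \tag{8}
$$

The upper bound follows from the Lipschitz property, and the lower bound from $f(t)\ge f(s)\ge g(s)$.

For $H,H'\succeq2\kappa I$ with eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_l,u'_l)$, put $S=\operatorname{tr}\big((g(H')-g(H))(H'-H)\big)$. Expanding in the two eigenbases gives

$$
S=\sum_{i,l}g[\lambda_i,\lambda'_l]\,(\lambda'_l-\lambda_i)^2\langle u_i,u'_l\rangle^2=\sum_{i,l}g[\lambda_i,\lambda'_l]\,\big(u_i^\top(H'-H)u'_l\big)^2. \tag{9}
$$

The next lemma is the key step. If $d$ lies mostly in the low part of the spectrum, then the components of $z$ in the high part are discounted.

**Lemma 3.** *Let $H,H'\succeq2\kappa I$ and $H'-H=c(zd^\top+dz^\top)$, where $\|z\|,\|d\|\le1$ and $0\le c\eta\le1/10$. Suppose that $b\ge1/\eta$ bounds both $d^\top Hd$ and $d^\top H'd$. Then, with $v(\lambda)=g(\lambda)\min\{1,b/\lambda\}$,*

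$$
S\le20c^2\eta\,\big(d^\top g(H)d+3z^\top v(H)z\big).
$$

*Proof.* Let $A=d^\top g(H)d+3z^\top v(H)z$, and let $A'$ be the same expression with $H'$ in place of $H$. We bound $S$ in terms of $A+A'$, and then $A'$ in terms of $A$ and $S$.

For all $s,t\ge2\kappa$,

$$
g[s,t]\le2\eta\,g(t)+2\eta\,g(s)\min\Big\{1,\frac{2t+b}{s}\Big\}. \tag{10}
$$

For $t\ge s/2$ this follows from (8). For $t<s/2$ we have both $g[s,t]\le2\eta g(s)$ and $g[s,t]\le2g(s)/s\le2\eta g(s)b/s$, which again gives (10).

Since $\sum_l\langle u'_l,d\rangle^2\le1$ and $\sum_l\lambda'_l\langle u'_l,d\rangle^2\le b$, inequality (10) implies

$$
\sum_{i,l}g[\lambda_i,\lambda'_l]\langle u_i,z\rangle^2\langle u'_l,d\rangle^2\le2\eta\big(d^\top g(H')d+3z^\top v(H)z\big).
$$

The same holds with $H$ and $H'$ exchanged. The last expression in (9) therefore gives

$$
S\le4c^2\eta(A+A'). \tag{11}
$$

Next let $s<t$ and $\sigma=g[s,t](t-s)^2$. By Cauchy–Schwarz applied to $\int dw/(2\sqrt w)$,

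$$
\big(\sqrt{g(t)}-\sqrt{g(s)}\big)^2\le\tfrac14\big(g(t)-g(s)\big)\ln\frac{g(t)}{g(s)}\le\tfrac12\eta\sigma .
$$

The function $\omega(\lambda)=\min\{1,b/\lambda\}$ satisfies

$$
0\le\sqrt{\omega(s)}-\sqrt{\omega(t)}\le1-\sqrt{s/t}\le\frac{t-s}{2\sqrt{st}} .
$$

By the lower bound in (8), $g(s)\big(\sqrt{\omega(s)}-\sqrt{\omega(t)}\big)^2\le\sigma/(4\kappa)\le\eta\sigma/4$. Since $v=g\omega$ and $\omega\le1$, these bounds combine to $\big(\sqrt{v(t)}-\sqrt{v(s)}\big)^2\le\frac32\eta\sigma$.

Any scalar function $p$ satisfies $\|p(H')-p(H)\|_F^2=\sum_{i,l}(p(\lambda'_l)-p(\lambda_i))^2\langle u_i,u'_l\rangle^2$. Comparing with the middle expression in (9), we get

$$
\big\|\sqrt{g(H')}-\sqrt{g(H)}\big\|_F^2\le\tfrac12\eta S,\qquad\big\|\sqrt{v(H')}-\sqrt{v(H)}\big\|_F^2\le\tfrac32\eta S .
$$

Applying these matrices to $d$ and $z$, respectively, gives $A'\le2A+10\eta S$. Now (11) yields $S\le12c^2\eta A+0.4\,S$, and the lemma follows. □

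*Proof of Theorem 1.* The budget is (1). Condition on marks that satisfy (5). Call $H_t$ *good* if

$$
4\kappa I\preceq H_t\preceq2C_t+12\kappa I .
$$

Since $J\Lambda/h=9\kappa/4096$, (6) implies that all $H_t$ are good.

We first show that if $H_{t-1}$ is good, then

$$
\mathbb E\big[\Phi(H_t)-\Phi(H_{t-1})\mid Y_1,\dots,Y_{t-1}\big]\le x_t^\top W_tx_t+4\eta. \tag{12}
$$

Drop the index $t$ and write $H=H_{t-1}$ and $H'=H+Y$. We have $H'\succeq2\kappa I$ because $\|Y\|\le2/h\le2\kappa$. Fix the minimizing $\mu$ for $H$, and let $G=g(H)$ and $\tau=x^\top GH^{-1}x$. Since $g$ is increasing, the trace function in the definition of $\Phi$ is convex. Using the same $\mu$ for $H'$ gives

$$
\Phi(H')-\Phi(H)\le\operatorname{tr}(g(H')Y)=\operatorname{tr}(GY)+S. \tag{13}
$$

Let $S_j$ be the value of $S$ when level $j$ is drawn. By (8) and (9), $S_1\le2\eta\|Y\|_F^2\le8\eta$. For $j\ge2$, goodness and (5) let us apply Lemma 3 with $c=2^j$ and

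$$
b=b_j=2\Lambda/q_{j-1}+16\kappa .
$$

Split $z_j=x-(x-z_j)$. We use $v(H)\preceq b_jGH^{-1}$ on the first part and $v(H)\preceq G$ on the second, which gives

$$
2^{-j}S_j\le20\eta\,2^j\big(d_j^\top Gd_j+6(x-z_j)^\top G(x-z_j)+6b_j\tau\big).
$$

Now $\sum_{j=2}^J2^jb_j\le4J\Lambda/h^2+32\kappa/h\le33\kappa/h$. Summing over the levels and using (2) and $\eta=h/4096$,

$$
\mathbb ES\le4\eta+1460\,\eta\operatorname{tr}(GD)+3960\,\frac{\eta}{h}\,\kappa\tau\le4\eta+h\operatorname{tr}(GD)+\kappa\tau .
$$

By (3), $\mathbb E\operatorname{tr}(GY)=x^\top Gx-h\operatorname{tr}(GD)$, so the terms containing $D$ cancel in (13). Finally, $g(\lambda)(1+\kappa/\lambda)\le f(\lambda)$ gives $x^\top Gx+\kappa\tau\le x^\top Wx$. This proves (12).

Let $\rho$ be the first $t$ for which $H_t$ is not good, or $T$ if there is none. Then $H_\rho\succeq2\kappa I$, and summing (12) up to this stopping time gives

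$$
\mathbb E\sum_{t\le\rho}x_t^\top W_tx_t\ge\mathbb E\,\Phi(H_\rho)-\Phi(H_0)-4\eta T. \tag{14}
$$

The choice $\mu=\psi(8\kappa)+\eta^{-1}\ln(N/r)$ shows that $\Phi(H_0)\le r\psi(8\kappa)+r(1+\ln N)/\eta$. Since $\chi(s)\ge\max\{0,s+1/\eta\}$, we also have $\Phi(H_\rho)\ge\sum_{i\le r}\psi(\lambda_i)+r/\eta$, where the $\lambda_i$ are the $r$ largest eigenvalues of $H_\rho$. These are at most $8\kappa+2T/h\le8\kappa T$. So for every projection $U$ of rank $r$,

$$
\Phi(H_\rho)-\Phi(H_0)\ge\operatorname{tr}\Big(U\sum_{t\le\rho}Y_t\Big)-r\kappa\ln T-\frac{r\ln N}{\eta}. \tag{15}
$$

Take $U$ to be the best projection for the sequence, which does not depend on the algorithm's coins. By optional stopping, (3) and (5),

$$
\mathbb E\operatorname{tr}\Big(U\sum_{t\le\rho}Y_t\Big)\ge\sum_{t=1}^Tx_t^\top Ux_t-T\Pr(\rho<T)-\frac{6rJ\Lambda}{h}. \tag{16}
$$

The gains $x_t^\top P_tx_t$ after time $\rho$ are nonnegative, and the regret never exceeds $T$. The failure probabilities in Lemma 2 add up to at most $(J+1)/T^2\le1/T$. Combining (7) with (14)–(16) and removing the conditioning, the expected regret is at most

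$$
4\eta T+\frac r\eta\big(J\ln^2T+\ln 2T\big)+\frac{6rJ\Lambda}{h}+r+1 .
$$

Since $J\le\log_2T$, the theorem follows. □

We now tune $h$. Given a budget $m$, let $h$ be the largest power of two not exceeding

$$
\min\Big\{\frac14,\ \sqrt{\frac{r\ln^3T}{T}},\ \sqrt{\frac{m}{T(2+\log_2T)}}\Big\}.
$$

If $h<1/T$, we predict $P_t=0$ throughout. The regret is always at most $T$, so in all cases

$$
\text{expected regret}=O\Big(\min\Big\{T,\ \sqrt{rT}\,\ln^{3/2}T+r\sqrt{T/m}\,\ln^{7/2}T\Big\}\Big). \tag{17}
$$

In particular, $O(r\ln^4T)$ evaluations per trial give regret $O(\sqrt{rT}\ln^{3/2}T)$. For i.i.d. data, returning $P_t$ for a uniformly random $t$ gives expected excess reconstruction error $\epsilon$ from $\tilde O(r/\epsilon^2)$ instances and $\tilde O(r^2/\epsilon^2)$ kernel evaluations.

The budget in (17) pays for choosing the subspaces. In the *encoding version* of the problem, the algorithm must also output the coordinates of a point $\hat x_t$ in its chosen subspace after $x_t$ arrives, and its loss is $\|x_t-\hat x_t\|^2$. The comparator is unchanged. Algorithm 2 can output $\hat x_t=P_tx_t$ by comparing $x_t$ with all stored instances. Its budget is then at most $\frac32hT+(J+2)h^2T\le3hT$. Replacing the third entry of the minimum above by $m/(3T)$ gives

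$$
\text{expected regret with encoding}=O\Big(\min\Big\{T,\ \sqrt{rT}\,\ln^{3/2}T+\frac{rT}{m}\ln^3T\Big\}\Big). \tag{18}
$$

## 5. Lower Bounds

We show that (17) and (18) are optimal up to logarithmic factors. Both proofs bound the average regret on a random sequence drawn independently of the algorithm. Some fixed sequence is then at least as bad.

The first proof rests on the fact that placing an instance in one of $r$ orthogonal clusters takes about $r$ evaluations. Fernandez et al. (2019) used this fact for kernel clustering. Here we must also rule out that the algorithm profits from linear combinations of instances it has never examined.

**Theorem 2.** *Let $1\le r\le T$. For every algorithm with budget $m$ in the model of Section 2, there is a sequence of unit feature vectors on which its expected regret is at least*

$$
\frac1{64}\min\Big\{T,\ \max\big\{\sqrt{rT},\ r\sqrt{T/(8m)}\big\}\Big\}.
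$$

*Proof.* Let $n=\min\{T,8mT/r\}$ and $\epsilon=\frac18\min\{1,\sqrt{r/n}\}$. We prove the bound $\epsilon T/8$.

Take orthonormal vectors $b_{i,+},b_{i,-}$ for $i\le r$ and $\nu_1,\dots,\nu_T$. Draw $\theta$ uniformly from $\{\pm1\}^r$. For each $t$ independently, draw a uniform *index* $i_t\le r$, a *side* $a_t\in\{\pm1\}$ with conditional mean $\epsilon\theta_{i_t}$, and an independent uniform *sign* $\sigma_t$. Set

$$
x_t=(\sigma_tb_{i_t,a_t}+\nu_t)/\sqrt2 .
$$

*Few instances are identified.* Diagonal kernel values are always one. For other queries we use a stronger oracle, which says whether the two indices agree. If they do, it *opens* both instances by revealing their indices, sides and signs. It also opens any instance that has taken part in at least $r/2$ queries. These answers determine the kernel values. The *transcript* consists of the answers and the algorithm's coins.

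A closed instance has received fewer than $r/2$ negative answers. Given the transcript and all other instances, its index is uniform on at least $r/2$ values. So a query involving a closed instance finds agreement with probability at most $2/r$. In expectation, agreements open at most $4mT/r$ instances, and the second rule opens at most $4mT/r$ more. If $N_i$ counts the opened instances with index $i$, then $\sum_i\mathbb EN_i\le n$.

The likelihood of a transcript depends on $\theta$ only through the opened sides. Each side is a fresh draw, given its index, at the time of opening. Hence the relative entropy between the laws of the transcript under $\theta$ and under $\theta$ with $\theta_i$ flipped is

$$
\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\;\mathbb E_\theta N_i\le3\epsilon^2\,\mathbb E_\theta N_i .
$$

Pinsker's and Jensen's inequalities give

$$
\sum_i\mathbb E\big|\mathbb E[\theta_i\mid\text{transcript}]\big|\le\epsilon\sqrt{3rn/2}\le r/4 .
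$$

Let $\Theta=\sum_i\theta_i(b_{i,+}b_{i,+}^\top-b_{i,-}b_{i,-}^\top)$. It follows that every projection $P^0$ determined by the transcript satisfies

$$
\mathbb E\operatorname{tr}(P^0\Theta)\le r/4. \tag{19}
$$

*Closed instances are of little use.* Let $\Pi$ project onto the span of the $b_{i,\pm}$. Given $\theta$ and the past, the expected value of $x_t^\top P_tx_t$ is $\operatorname{tr}(P_t(\Pi+\epsilon\Theta))/(4r)$. For the projection onto the $b_{i,\theta_i}$ it is $(1+\epsilon)/4$.

Let $\alpha$ be the algorithm's coefficient matrix in trial $t$, with rows $\alpha_s$ for $s<t$. We may assume that its columns are linearly independent. The range of $P_t$ is the column space of

$$
V=\sum_{s<t}(\sigma_sb_{i_s,a_s}+\nu_s)\alpha_s .
$$

Write $V=V_0+B$, where $B=\sum_{s\text{ closed}}\sigma_sb_{i_s,a_s}\alpha_s$. Both $V$ and $V_0$ have full column rank because of the $\nu_s$, and $V_0$ is determined by the transcript so far. After a change of basis in $\alpha$ we may assume $V_0^\top V_0=I$. Put $P^0=V_0V_0^\top$ and $w=\operatorname{tr}(\alpha^\top\alpha)$.

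The signs of the closed instances are independent and uniform given all other information so far. Averaging over them gives $\mathbb E_\sigma B=0$ and $\mathbb E_\sigma B^\top B\preceq\alpha^\top\alpha\preceq I$. Hence $\mathbb E_\sigma V^\top V\preceq2I$, and by operator convexity of the inverse,

$$
\mathbb E_\sigma\operatorname{tr}(P_t(I-\Pi))=\mathbb E_\sigma\operatorname{tr}\big(\alpha(V^\top V)^{-1}\alpha^\top\big)\ge w/2 .
$$

Since $P_t$ and $P^0$ have equal rank, $\|P_t-P^0\|_F^2=2\|(I-P_t)V_0\|_F^2\le2\|B\|_F^2$. Using $\|\Theta\|_F^2=2r$, we get

$$
\mathbb E_\sigma\operatorname{tr}\big(P_t(\Pi+\epsilon\Theta)\big)\le r-\frac w2+2\epsilon\sqrt{rw}+\epsilon\operatorname{tr}(P^0\Theta)\le r+2\epsilon^2r+\epsilon\operatorname{tr}(P^0\Theta).
$$

By (19) and $\epsilon\le1/8$, the algorithm gains at most $(1+\epsilon/2)/4$ per trial in expectation. This is $\epsilon/8$ less than the comparator. □

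Theorem 2 also applies to the encoding version, because $\|x_t-\hat x_t\|\ge\|x_t-P_tx_t\|$. The next theorem supplies the remaining term of (18).

**Theorem 3.** *For every algorithm with budget $m$ in the encoding version, there is a sequence of unit feature vectors on which its expected regret is at least $T/(512\lceil4m/r\rceil)$.*

*Proof.* Let $k=r\lceil4m/r\rceil$ and $n=64k/r$. Partition the coordinates of $\mathbb R^{2rn}$ into blocks $L_1,R_1,\dots,L_r,R_r$ of size $n$. In each trial draw $i\le r$, a standard basis vector $u$ from $L_i$, a standard basis vector $u'$ from $R_i$ and a sign $\sigma$, all uniformly. Set $x_t=\sigma(u+u')/\sqrt2$. The top $r$ eigenvalues of $\mathbb Ex_tx_t^\top$ equal $1/(rn)$, so the best fixed projection for this distribution gains $1/n$ per trial.

The algorithm's gain is $1-\|x_t-\hat x_t\|^2\le x_t^\top P_tx_t$. Condition on its coins and on all past instances. List the past instances that it would compare with $x_t$ before producing $\hat x_t$ if all these comparisons returned zero. Call the trial *long* if the list has more than $k$ entries.

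In a long trial, $x_t$ is orthogonal to the first $k$ entries with probability at least $1-2k/(rn)\ge1/2$. Such a trial costs at least $k/2\ge2m$ evaluations in expectation. Hence at most $T/2$ trials are long in expectation, and the expected gain in each of them is at most $1/n$.

In any other trial, let $A$ be the set of coordinates used by the listed instances, and let $\mathcal H$ be the event that $x_t$ uses a coordinate in $A$. Outside $\mathcal H$, the output $\hat x_t$ does not depend on $\sigma$, so the expected gain there is at most zero. The expected gain is therefore at most

$$
\mathbb E\big[x_t^\top P_tx_t\mathbf 1_{\mathcal H}\big]\le\frac1{2n}+\big\|\mathbb E[uu'^\top\mathbf 1_{\mathcal H}]\big\|_*,
$$

where $\|\cdot\|_*$ is the trace norm. In terms of indicator vectors,

$$
\mathbb E[uu'^\top\mathbf 1_{\mathcal H}]=\frac1{rn^2}\sum_i\big(\mathbf 1_{L_i\cap A}\mathbf 1_{R_i}^\top+\mathbf 1_{L_i\setminus A}\mathbf 1_{R_i\cap A}^\top\big).
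$$

The set $A$ has at most $k$ coordinates in the $L$ blocks and at most $k$ in the $R$ blocks. By Cauchy–Schwarz, the trace norm is at most $2\sqrt{rnk}/(rn^2)=1/(4n)$. So every trial that is not long loses at least $1/(4n)$ against the comparator, and the total is at least $T/(8n)$. □

## 6. Conclusion

Up to logarithmic factors, we have determined how the worst-case regret of online kernel PCA depends on the number of kernel evaluations. About $r$ evaluations per trial suffice to choose nearly optimal subspaces, while encoding every instance takes about $\sqrt{rT}$. The multiplicative form of the update enters through Lemma 3: each weight changes at a rate bounded by its own size, which lets the potential absorb very noisy estimates.

Three questions remain open. Our algorithm still eigendecomposes a matrix of size about $\sqrt{rT}$ in each trial, and we do not know whether the total running time can also be made nearly linear in $T$. Our bounds are in terms of $T$, and it would be natural to replace $T$ by the loss of the best subspace, as in Kuzmin and Warmuth (2007). Finally, the proof needs the sequence to be fixed in advance, and an adversary who observes the predictions may force more evaluations.
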